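\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{parameterization}[theorem]{Parameterization}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kde}{KDE}

\title{Spectral Sparsification of Kernel Graphs\\ via Counting Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi, Indyk, Kacham, Silwal and Zhou showed how to compute a spectral sparsifier with $O(n\log n/(\eps^2\tau^3))$ edges for an $n$-point kernel graph whose weights lie in $[\tau,1]$, without forming the kernel matrix. Their proof combines samplers built from Kernel Density Estimation (KDE), a weighted Cheeger inequality, and the leverage score sampling theorem, which rests on matrix concentration.

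We give a proof of less than a page that needs none of these. The algorithm picks a few random residues modulo $n$ and keeps the edges $\{u,v\}$ for which $u+v$ is one of them. The analysis expands one trace, counts the words in which no letter occurs exactly once, and applies Markov's inequality. It yields $O(n\log n/(\eps^2\tau^2))$ edges, at the cost of one kernel evaluation per edge. A small refinement of the count proves the same bound for the original KDE-based algorithm.
\end{abstract}

\section{Introduction}

A symmetric kernel $k$ and a dataset $X\subset\R^d$ of $n$ points define a \emph{kernel graph} $G$: the complete graph on $X$ in which the edge $\{x,y\}$ has weight $k(x,y)$. Writing $G$ down takes quadratic time, so one would like to pass directly from $X$ to a sparse substitute. A weighted graph $G'$ on $X$ is an \emph{$\eps$-spectral sparsifier} of $G$ if the two Laplacians satisfy
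\[
(1-\eps)L_G\preceq L_{G'}\preceq(1+\eps)L_G .
\]
Bakshi, Indyk, Kacham, Silwal and Zhou~\cite{BIKSZ} construct such a graph from the following primitive.

\begin{definition}[KDE Queries]\label{def:kde}
A KDE structure of precision $\eta$ for a set $T\subseteq X$ answers a query $y\in X$ with a number $\kde_T(y)$ within a factor $1\pm\eta$ of $\sum_{x\in T}k(x,y)$.
\end{definition}

\subsection{Our Results}

We work under the standing assumptions of~\cite{BIKSZ}. The kernel need not be positive semidefinite.

\begin{parameterization}\label{par:tau}
For a given $\tau\in(0,1)$, we have $\tau\le k(x,y)\le1$ for all $x,y\in X$. One evaluation of $k$ takes $O(d)$ time.
\end{parameterization}

The paper~\cite{BIKSZ} treats many problems. Our subject is the result it calls its main theorem.

\begin{theorem}[{\cite[Section 5.1]{BIKSZ}}]\label{thm:source}
For every $\eps\in(0,1)$, one can compute a graph with $m=O(n\log n/(\eps^2\tau^3))$ edges that is an $\eps$-spectral sparsifier of $G$ with probability at least $9/10$, using $\widetilde O(m/\tau^3)$ KDE queries and $\widetilde O(md/\tau^3)$ post-processing time.
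\end{theorem}

We prove it in the following stronger form.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Theorem~\ref{thm:source} holds with $m=O(n\log n/(\eps^2\tau^2))$, no KDE queries, and $O(md)$ total time.
\end{theorem}

The whole proof consists of Lemma~\ref{lem:matching} and Section~\ref{sec:main}. It uses only Markov's inequality and basic linear algebra.

The formal statement in~\cite{BIKSZ} names a particular algorithm. To cover that reading as well, we analyze their algorithm from scratch in Sections~\ref{sec:edge} and~\ref{sec:original}. The first proof does not depend on those two sections.

\begin{theorem}[Informal; see Theorem~\ref{thm:original}]
The algorithm of~\cite{BIKSZ} achieves the guarantee of Theorem~\ref{thm:source}, and $O(n\log n/(\eps^2\tau^2))$ samples already suffice.
\end{theorem}

\begin{table}[h]
\centering\small
\caption{Proofs of Theorem~\ref{thm:source}. Edge counts omit the common factor $O(n\log n/\eps^2)$.}
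\smallskip
\begin{tabular}{l|c|c|l}
Proof & Edges & Uses KDE & Imported theorems\\\hline
\cite{BIKSZ} & $\tau^{-3}$ & yes & weighted Cheeger, leverage score sampling\\
Shortcut in Remark~\ref{rem:leverage} & $\tau^{-1}$ & no & leverage score sampling\\
Theorem~\ref{thm:main} & $\tau^{-2}$ & no & none\\
Theorem~\ref{thm:original} & $\tau^{-2}$ & yes & none
\end{tabular}
\end{table}

\section{Technical Overview}

\paragraph{Additive error.} Since every weight is at least $\tau$, every nonzero eigenvalue of $L_G$ is at least $\tau n$. It is therefore enough to approximate $L_G$ to within $\eps\tau n$ in spectral norm. This removes conductance, pseudoinverses and leverage scores from the argument.

\paragraph{Sampling matchings.} A uniformly random edge, rescaled to have expectation $L_G$, can have norm of order $n^2$, while $\|L_G\|=O(n)$. Because of this gap, the usual analysis of edge sampling needs a concentration inequality that exploits the variance. A whole matching has no larger norm than its heaviest edge, and $n$ matchings cover the graph. A rescaled random matching thus has norm at most $2n$. Now we are averaging matrices of norm $O(n)$ to accuracy $\eps\tau n$, and the norm bound alone is enough.

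\paragraph{Counting words.} Expand the $2p$-th power of a sum of $r$ independent centered matrices into $r^{2p}$ products. A product in which some matrix occurs exactly once has mean zero. At most $(3rp)^p$ products remain, and we bound each by the product of the norms of its factors. The order of the factors never matters, so noncommutativity causes no difficulty.

\paragraph{The original algorithm.} A rescaled random edge has large row sums, but its expected absolute row sums are $O(n)$. In each product we use the expected row sums at the first occurrence of a sample, and the worst-case row sums at its later occurrences. This closes the gap without grouping the edges.

\section{Further Related Works}

\begin{remark}\label{rem:leverage}
The proof in~\cite{BIKSZ} bounds the condition number of the incidence matrix by a Cheeger inequality, and then invokes leverage score sampling~\cite{SS}. There is a shortcut that we regard as folklore. The bound $\lambda_2(L_G)\ge\tau n$ makes every effective resistance at most $2/(\tau n)$, so by the same sampling theorem $O(n\log n/(\eps^2\tau))$ uniform edges suffice. This dependence on $\tau$ is better than ours. He, Drineas and Khanna~\cite{HDK} analyze uniform sampling of clusterable graphs along similar lines.

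These arguments leave the probabilistic work to a matrix Chernoff bound or a relative of it. The standard proofs of such bounds use the Golden--Thompson inequality~\cite{AW} or Lieb's concavity theorem~\cite{Tropp12}. Tropp's elementary treatment~\cite{Tropp15} goes through symmetrization, a trace inequality and the matrix Khintchine inequality. The trace-moment analysis of sparsification in~\cite{DMVZ} imports a matrix moment inequality. In our proof, the few lines of Lemma~\ref{lem:words} replace this entire layer.
\end{remark}

\begin{remark}
The closest construction is due to Li and Vaughn~\cite{LV}. They sparsify an expander by partitioning its edges into matchings and selecting a few of them, and they observe that a random selection works. Algorithm~\ref{alg:main} is this scheme for an explicit partition of the complete graph. Their analysis uses Cheeger's inequality, normalization by an inverse square root of the Laplacian, and matrix Chernoff. Our point is that under Parameterization~\ref{par:tau} all three can be dropped.
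\end{remark}

\begin{remark}
Expanding a trace and discarding the terms with an unrepeated factor is the classical method of Wigner and of F\"uredi and Koml\'os~\cite{FK}, as is the distinction between new and repeated steps in Lemma~\ref{lem:rows}. Lemma~\ref{lem:words} is a weak form of the matrix Hoeffding inequality~\cite{Tropp12}, and we claim no novelty for it. When all weights are equal, Algorithm~\ref{alg:main} outputs a random Cayley sum graph, and our argument is close in spirit to the trace proof of the Alon--Roichman theorem~\cite{AR}. For sparsifiers that exploit the geometry of particular kernels, see~\cite{ACSS,Quanrud}.
\end{remark}

\subsection{Preliminaries}

Let $n\ge2$. We index the points by $\Z_n$ and write $w_{uv}=k(x_u,x_v)$. The Laplacian of a graph with weights $w$ is the symmetric matrix with quadratic form $z\mapsto\sum_{\{u,v\}}w_{uv}(z_u-z_v)^2$. It annihilates the all-ones vector $\one$. Weights of parallel edges add. We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout,
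\[
p=\lceil\log_2(20n)\rceil,\qquad\text{so that}\qquad n2^{-p}\le 1/20 .
\]

\section{Algorithmic Building Blocks}

\subsection{Matching Sampling}

For $a\in\Z_n$, let $M_a$ consist of the edges $\{u,v\}$ of $G$ with $u+v\equiv a\pmod n$, with their weights.

\begin{lemma}\label{lem:matching}
Each $M_a$ is a matching. If $a$ is uniform in $\Z_n$, then $Z=nL_{M_a}-L_G$ satisfies $\E Z=0$ and $\|Z\|\le2n$.
\end{lemma}
\begin{proof}
The only possible neighbor of $u$ in $M_a$ is $a-u$. Every edge lies in exactly one $M_a$, so $\E[nL_{M_a}]=L_G$. Summing $w_{uv}(z_u-z_v)^2\le2z_u^2+2z_v^2$ over the matching gives $0\preceq nL_{M_a}\preceq2nI$. The mean $L_G$ obeys the same bounds, and hence $-2nI\preceq Z\preceq2nI$.
\end{proof}

\subsection{Weighted Edge Sampling}\label{sec:edge}

This subsection is needed only in Section~\ref{sec:original}. We recall the sampler of~\cite{BIKSZ} and prove the one property of it that we use.

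Fix a constant $\gamma\in(0,1/2]$ and let $\eta=\gamma/\log_2n$. The sampler has a KDE structure of precision $\gamma$ for $X$, and one of precision $\eta$ for each node of the binary tree obtained by repeatedly halving the list $X$. As in Definition~\ref{def:kde}, we treat the answers as fixed and accurate. An interval of the list with one point deleted is a disjoint union of $O(\log n)$ nodes. Adding their answers estimates its kernel sum within a factor $1\pm\eta$.

\begin{mdframed}
\begin{algorithm}[Edge Sampler of~\cite{BIKSZ}]\label{alg:edge}\mbox{}
\begin{description}
\item[Input:] Dataset $X$ with the KDE structures above.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Choose $u$ with probability proportional to $D_u=\kde_X(x_u)-(1-\gamma)w_{uu}$.
\item Let $T$ be the list of all vertices other than $u$. While $|T|>1$, split $T$ into halves, estimate $w(u,T')=\sum_{v\in T'}w_{uv}$ for each half $T'$, and replace $T$ by a half chosen with probability proportional to its estimate.
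\end{enumerate}
\item[Output:] The edge $\{u,v\}$, where $T=\{v\}$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{lemma}\label{lem:edge}
Algorithm~\ref{alg:edge} outputs each edge $e$ with probability $q_e\ge2w_e/(27n^2)$. After a one-time cost of $n$ KDE queries and $O(nd)$ time, drawing $e$ and computing $q_e$ take $O(\log^2n)$ KDE queries and time.
\end{lemma}
\begin{proof}
Let $\deg(u)=\sum_{v\ne u}w_{uv}$. Since $\deg(u)/2\le D_u\le3n/2$ for every $u$, Step~1 chooses $u$ with probability at least $\deg(u)/(3n^2)$.

Step~2 moves from $T$ to a half $T'$ with probability at least
\[
\frac{1-\eta}{1+\eta}\cdot\frac{w(u,T')}{w(u,T)}\ \ge\ 9^{-\eta}\,\frac{w(u,T')}{w(u,T)} .
\]
The inequality holds because $\log\frac{1-\eta}{1+\eta}$ is concave on $[0,1/2]$ and equals $-\eta\log9$ at both endpoints. There are at most $\lceil\log_2n\rceil\le1/\eta$ moves. The ratios telescope, so $v$ is reached with probability at least $w_{uv}/(9\deg(u))$. Multiplying the two bounds and adding the two orientations of $e$ gives the bound on $q_e$.

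Step~1 is a binary search in the prefix sums of the $D_u$, which are computed once. A descent uses $O(\log n)$ estimates. To compute $q_e$, follow the descent from $u$ to $v$ and the one from $v$ to $u$.
\end{proof}

\section{Spectral Sparsification}

\subsection{Sparsification by Random Matchings}\label{sec:main}

\begin{mdframed}
\begin{algorithm}[Sparsification by Random Matchings]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] Dataset $X\subset\R^d$, parameters $\eps,\tau\in(0,1)$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Let $r=\lceil24p/(\eps\tau)^2\rceil$. Draw $a_1,\dots,a_r\in\Z_n$ independently and uniformly.
\item For $s=1,\dots,r$, add each edge $\{u,v\}$ of $M_{a_s}$ to $G'$ with weight $\frac nr\,k(x_u,x_v)$.
\end{enumerate}
\item[Output:] The graph $G'$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{theorem}[Spectral Sparsification of Kernel Graphs]\label{thm:main}
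Under Parameterization~\ref{par:tau}, Algorithm~\ref{alg:main} outputs a graph with at most $m=nr/2=O(n\log n/(\eps^2\tau^2))$ edges, which is an $\eps$-spectral sparsifier of $G$ with probability at least $19/20$. It makes no KDE queries and runs in $O(md)$ time.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}[Additive Error Suffices]\label{lem:additive}
If $\|L_{G'}-L_G\|\le\eps\tau n$, then $G'$ is an $\eps$-spectral sparsifier of $G$.
\end{lemma}
\begin{proof}
Both Laplacians annihilate $\one$, so it suffices to compare them on vectors $z\perp\one$. For such $z$,
\[
z^\top L_Gz\ \ge\ \tau\sum_{\{u,v\}}(z_u-z_v)^2\ =\ \tau n\|z\|^2 ,
\]
and so $|z^\top(L_{G'}-L_G)z|\le\eps\tau n\|z\|^2\le\eps\,z^\top L_Gz$.
\end{proof}

\begin{lemma}[Counting Words]\label{lem:words}
Let $Z_1,\dots,Z_r$ be independent symmetric $n\times n$ random matrices with $\E Z_s=0$ and $\|Z_s\|\le R$. If $r\ge p$, then
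\[
\E\Big\|\frac1r\sum_{s=1}^rZ_s\Big\|^{2p}\le n\Big(\frac{3pR^2}{r}\Big)^p .
\]
\end{lemma}
\begin{proof}
A symmetric matrix $S$ satisfies $\|S\|^{2p}\le\tr S^{2p}$. Therefore
\begin{equation}\label{eq:words}
\E\Big\|\sum_{s=1}^rZ_s\Big\|^{2p}\ \le\sum_{(s_1,\dots,s_{2p})\in[r]^{2p}}\E\tr\big(Z_{s_1}\cdots Z_{s_{2p}}\big).
\end{equation}
If a letter $s$ occurs exactly once in the word $(s_1,\dots,s_{2p})$, then averaging over $Z_s$ first shows that its term is zero. Every other word uses at most $p$ distinct letters, so there are at most $\binom rp p^{2p}\le(3r/p)^pp^{2p}=(3rp)^p$ of them. Each contributes at most $nR^{2p}$, because $|\tr A|\le n\|A\|$. Now divide by $r^{2p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the $r$ matchings has at most $n/2$ edges and is built in $O(nd)$ time. Put $Z_s=nL_{M_{a_s}}-L_G$, so that $L_{G'}-L_G=\frac1r\sum_sZ_s$. By Lemma~\ref{lem:matching}, we may apply Lemma~\ref{lem:words} with $R=2n$. Markov's inequality gives
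\[
\Pr\big[\|L_{G'}-L_G\|>\eps\tau n\big]\ \le\ n\Big(\frac{12p}{r\eps^2\tau^2}\Big)^p\ \le\ n2^{-p}\ \le\ \frac1{20}.
\]
Lemma~\ref{lem:additive} completes the proof.
\end{proof}

This proves Theorem~\ref{thm:source}.

\subsection{Sparsification by KDE Queries}\label{sec:original}

We now turn to the algorithm for which Theorem~\ref{thm:source} was first stated.

\begin{mdframed}
\begin{algorithm}[Sparsifier of~\cite{BIKSZ}]\label{alg:original}\mbox{}
\begin{description}
\item[Input:] Dataset $X\subset\R^d$, number of samples $t$.
\item[Operation:] Run Algorithm~\ref{alg:edge} independently $t$ times. Add each sampled edge $e$ to $G'$ with weight $w_e/(tq_e)$.
\item[Output:] The graph $G'$.
\end{description}
\end{algorithm}
\end{mdframed}

The pseudocode in the arXiv version of~\cite{BIKSZ} prints the weight as $1/(tq_e)$. The proof there rescales rows of the weighted incidence matrix, which gives the weight used here. The factor $w_e$ is needed for $\E L_{G'}=L_G$.

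\begin{theorem}\label{thm:original}
Under Parameterization~\ref{par:tau}, let $\eps\in(0,1)$ and $t\ge900pn/(\eps\tau)^2$. Then Algorithm~\ref{alg:original} outputs a graph with at most $t$ edges, which is an $\eps$-spectral sparsifier of $G$ with probability at least $19/20$. It uses $\widetilde O(t)$ KDE queries and $\widetilde O(td)$ post-processing time.
\end{theorem}

In particular, the choice $t=\Theta(n\log n/(\eps^2\tau^3))$ of~\cite{BIKSZ} is covered. We need one variant of Lemma~\ref{lem:words}. Let $|A|$ denote the entrywise absolute value of a matrix $A$.

\begin{lemma}[Counting Words with Row Sums]\label{lem:rows}
Let $Z_1,\dots,Z_t$ be independent symmetric $n\times n$ random matrices with $\E Z_s=0$. Suppose the row sums of $|Z_s|$ are always at most $R$, and those of $\E|Z_s|$ are at most $\mu$. If $t\mu\ge pR$, then
\[
\E\Big\|\frac1t\sum_{s=1}^tZ_s\Big\|^{2p}\le n\Big(\frac{4pR\mu}{t}\Big)^p .
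\]
\end{lemma}
\begin{proof}
Expand as in~\eqref{eq:words}. Again only words with $\ell\le p$ distinct letters contribute. Fix such a word, and call position $j$ \emph{new} if $s_j\notin\{s_1,\dots,s_{j-1}\}$. Let
\[
F_j=\E\big[\one^\top|Z_{s_1}|\cdots|Z_{s_j}|\,\one\big],\qquad F_0=n .
\]
We always have $F_j\le RF_{j-1}$, since $|Z_{s_j}|\one\le R\one$ entrywise. If $j$ is new, the last factor is independent of the earlier ones and can be replaced by its mean, so $F_j\le\mu F_{j-1}$. A trace is at most the sum of the absolute values of all entries. Hence the word contributes at most $F_{2p}\le n\mu^\ell R^{2p-\ell}$.

At most $t^\ell p^{2p-\ell}$ words have a given set of $\ell\le p$ new positions. Together they contribute at most $n(t\mu)^\ell(pR)^{2p-\ell}\le n(t\mu\,pR)^p$, where we used $t\mu\ge pR$. Sum over the at most $4^p$ sets of positions and divide by $t^{2p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
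The costs follow from Lemma~\ref{lem:edge}, as $t\ge n$. Let $L_e$ be the Laplacian of the edge $e$ with unit weight. If the $s$-th sample is $e$, put $Y_s=(w_e/q_e)L_e$ and $Z_s=Y_s-L_G$. Then $\E Z_s=0$ and $L_{G'}-L_G=\frac1t\sum_sZ_s$.

By Lemma~\ref{lem:edge}, the row sums of $|Y_s|$ are at most $2w_e/q_e\le27n^2$. The row sums of $\E|Y_s|=\sum_ew_e|L_e|=|L_G|$ are at most $2n$. Since $|Z_s|\le|Y_s|+|L_G|$ entrywise and $t\ge7pn$, Lemma~\ref{lem:rows} applies with $R=28n^2$ and $\mu=4n$. Markov's inequality gives
\[
\Pr\big[\|L_{G'}-L_G\|>\eps\tau n\big]\ \le\ n\Big(\frac{448\,pn}{t\eps^2\tau^2}\Big)^p\ \le\ n2^{-p}\ \le\ \frac1{20},
\]
and Lemma~\ref{lem:additive} completes the proof.
\end{proof}

\begin{remark}
Suppose each KDE answer is accurate only with probability $2/3$. Take the median of $O(\log n)$ independent copies, and reuse the answer whenever a query repeats. Only $O(n^2)$ distinct queries are possible, so all answers are accurate with probability at least $19/20$. Conditioning on the answers and applying Theorem~\ref{thm:original} gives overall success probability at least $9/10$.
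\end{remark}

\end{document}
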